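# Maximum likelihood and density estimation in presence of bias and dependent censoring: finite-sample upper and lower bounds.

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the nonparametric maximum likelihood estimator for biased and right-censored lifetimes. Part of the bias may come from late entry with a known continuous entry function, and censoring may depend arbitrarily on the entry age. The target is the lifetime law up to normalization. For every sample size, lifetime law and censoring law, the error on an interval is at most twice the local Kullback modulus of continuity, outside an event of exponentially small probability. No estimator improves on this by more than a universal factor, in the two-point sense, for intervals carrying at most half of the biased law. The upper bound extends to histogram spaces. Where the entry function is affine, it extends to piecewise polynomials, up to logarithmic factors and a small remainder. In that case, if the weight of the uncensored observations has a constant order $p$, possibly zero, an adaptive kernel estimator attains the minimax sup-norm rate on Hölder classes.

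**AMS Classification:** 62G07; 62N01; 62N02.

**Keywords.** Adaptive estimation. Biased data. Dependent censoring. Modulus of continuity. Nonparametric maximum likelihood.

## 1. Introduction

Let $X$ be a lifetime with density $f$. We wish to estimate $f$ from censored copies of a variable $X_w$ with density

$$f_w(x)=\frac{w(x)f(x)}{\mu},\qquad \mu=\int wf,\qquad w=bv. \tag{1}$$

Both factors of the bias are known. The positive function $b$ is an arbitrary size bias. The nondecreasing function $v$ describes late entry: a subject is sampled only if it is still alive at its entry age. A cross-sectional survey of a stationary population gives the length bias $v(x)=x$.

Without censoring, sharp minimax results are due to Efromovich (2004). Brunel, Comte and Guilloux (2009), whose work is our starting point, added a censoring time independent of $X_w$ and proved nonasymptotic bounds for penalized projection estimators with Kaplan–Meier weights. Their constants depend on global lower bounds for $w$ and for the survival function of the censoring time. Moreover, their independence assumption generally fails when the bias comes from late entry, because the lifetime and the censoring age then both exceed the entry age; see Asgharian *et al.* (2002). This leaves open how accurately $f$ can be estimated under a given bias and a given censoring mechanism, and whether one estimator always reaches that accuracy.

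Under late entry, the Kaplan–Meier weights must be replaced by the nonparametric maximum likelihood estimator (NPMLE) of Vardi (1989), extended to general $v$ by Mandel (2007). It has no closed form. Vardi and Zhang (1992) derived its limit theory under multiplicative censoring with a positive limiting fraction of uncensored data. Asgharian and Wolfson (2005) treated prevalent cohorts with bounded lifetimes, under a restriction on the amount of censoring. Asgharian *et al.* (2012) studied the corresponding kernel estimators asymptotically. With no follow-up, the NPMLE is the Grenander estimator, whose pointwise local asymptotic optimality was proved by Cator (2011). Outside its classical special cases, we know of no published finite-sample optimality result for it.

Our benchmark is the modulus of continuity of Donoho and Liu (1991), localized at the true law as in Cator (2011) and Cai and Low (2015). Estimators attaining a worst-case modulus were built by Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). They are tailored to one functional and would here require the censoring law. We show that the NPMLE attains the local modulus without this knowledge and without tuning:

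- For intervals, this holds with universal constants, and it extends to histogram spaces. We assume that $v$ is continuous, but impose no moment, support or positivity condition on the lifetime and censoring laws.
- Where $v$ is affine, it holds up to logarithmic factors and a small remainder for piecewise polynomials with boundedly many pieces. This covers polynomial kernels and the coefficients of projection estimators.
- Where $v$ is affine with slope $\beta$ and the uncensored data have weight of order $p$, with $p+\beta$ bounded below, a kernel estimator adaptively attains the minimax sup-norm rate for Hölder smoothness $\alpha$,

$$r_n=\min\left\{\Big(\frac{\ln n}{np}\Big)^{\frac{\alpha}{2\alpha+1}},\ \Big(\frac{\ln n}{n\beta}\Big)^{\frac{\alpha}{2\alpha+3}}\right\}. \tag{2}$$

The first exponent in (2) is that of direct observations. The second is known from pure multiplicative censoring; see Brunel, Comte and Genon-Catalot (2016).

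The proofs do not linearize the likelihood equation. We write it as a system in two unknowns, the survival function and the censoring measure, and show that certain large errors in this pair must persist up to the boundary, where they are impossible. This plays the part of Groeneboom's (1985) switch relation in Cator's analysis.

Section 2 describes the model and the lower bound. Intervals and histograms are treated in Section 3, smooth test functions and density estimation in Section 4. Section 5 contains the proofs.

## 2. Framework

### 2.1. Model with bias and dependent censoring

Let $v\ge0$ be continuous and nondecreasing on $[0,\infty)$, with limit $v(\infty)$. The time axis is $\mathcal X=\{x\in[0,\infty]:0<v(x)<\infty\}$, and intervals are always intersected with $\mathcal X$. Let $\mathcal N$ be the set of measures $\nu'$ on $\mathcal X$ with $\int v\,d\nu'<\infty$. We call $\nu'$ a *model* if this integral equals 1, and we write $\theta'(t)=\nu'[t,\infty]$.

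The true model is $\nu$, with tail $\theta$. In (1) it has density $g=bf/\mu$, but Theorems 3.1, 3.2 and 4.1 hold for every model. Since $b$ is known, $g$ determines $f$ on $\mathcal X$ up to the constant $\mu$. We do not estimate $\mu$, which is not identifiable in general.

The *design* is an unknown measure $\Lambda(da,dc)$ on $\{0\le a\le c\le\infty,\ a<\infty\}$ such that $\Lambda\{a\le x\}=v(x)$. The entry age $T$, the censoring age $C$ and the lifetime $X_w$ of a sampled subject have joint law

$$\mathbf 1_{\{a\le x\}}\,\Lambda(da,dc)\,\nu(dx).$$

We observe $n$ independent copies of $Y=X_w\wedge C$ and $\delta=\mathbf 1_{\{X_w<C\}}$. Let $\gamma$ be the second marginal of $\Lambda$. The subdistributions of $Y$ on $\{\delta=1\}$ and $\{\delta=0\}$ are

$$H_1=\rho\,\nu,\qquad H_0=\theta\,\gamma,\qquad\text{where }\rho(y)=v(y)-\gamma[0,y]\ge0. \tag{3}$$

Their empirical versions are $N_1$ and $N_0$. We put $H=H_0+H_1$ and $N=N_0+N_1$.

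If $v\equiv1$, then $T=0$ and we recover the model of Brunel *et al.* (2009), with $\rho$ the survival function of $C$. If $v(x)=x$, we obtain the prevalent cohort. Vardi's multiplicative censoring is the case where $C=\infty$ with a fixed probability and $C=T$ otherwise.

### 2.2. The estimator

The NPMLE $\hat\nu$, with tail $\hat\theta$, maximizes

$$\ell_n(\nu')=\int\ln\nu'\{y\}\,N_1(dy)+\int\ln\theta'(y)\,N_0(dy)-\int v\,d\nu'$$

over the measures carried by $\{Y_1,\dots,Y_n\}$. This problem is strictly concave and coercive, so its solution exists and is unique. Moving mass leftwards to the nearest observation, and deleting mass below the first one, does not decrease $\ell_n$. Hence $\hat\nu$ also maximizes $\ell_n$ over $\mathcal N$.

### 2.3. The local modulus

Put $\psi(y)=y-1-\ln y$. For finite measures $P,P'$, let $\mathcal K(P,P')$ be $\int\psi(dP'/dP)\,dP$ plus the mass of the singular part of $P'$. Define

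$$K(\nu')=K_1(\nu')+K_0(\theta')=\mathcal K(H_1,\rho\nu')+\mathcal K(H_0,\theta'\gamma).$$

This function is convex and vanishes at $\nu$. For a model $\nu'$, it is the Kullback divergence between the laws of $(Y,\delta)$ under $\nu$ and $\nu'$, with the same design. It is unchanged if $T$ is also observed, because the law of $T$ given $(Y,\delta)$ does not involve the model.

A *test function* is a bounded measurable $\varphi$ vanishing to the left of some point of $\mathcal X$. Its moduli are

$$\omega^\pm_\varphi(x)=\sup\Big\{\pm\int\varphi\,d(\nu'-\nu):\ \nu'\in\mathcal N,\ K(\nu')\le x\Big\},\qquad \omega_\varphi=\omega^+_\varphi\vee\omega^-_\varphi .$$

We write $\omega_I$ when $\varphi=\mathbf 1_I$. The functions $\omega_\varphi^\pm$ are finite, nonnegative, nondecreasing and concave. In particular $\omega_\varphi(Mx)\le M\omega_\varphi(x)$ for $M\ge1$.

Since $\psi(y)\ge(y-1)^2/(2\max(1,y))$, we have

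$$c\,\psi(c'/c)\le x\ \Longrightarrow\ |c'-c|\le\sqrt{2xc}+2x, \tag{4}$$

with the convention $0\,\psi(c'/0)=c'$. Put $\rho_I=\inf_I\rho$ and $\rho^-(t)=v(t)-\gamma[0,t)$. If $K(\nu')\le x$, then (4) and Jensen's inequality give

$$|\nu'(I)-\nu(I)|\le\sqrt{2x\nu(I)/\rho_I}+2x/\rho_I, \tag{5}$$

$$\rho^-(t)\,|\theta'(t)-\theta(t)|\le\sqrt{2x\,\theta(t)\rho^-(t)}+2x, \tag{6}$$

$$\Big|\int_s^t(\theta'-\theta)\,dv\Big|\le\sqrt{2x\,\theta(s)(v(t)-v(s))}+2x. \tag{7}$$

For (6) and (7), use the events $\{T\le t\le Y\}$ and $\{s<T<t\}$.

The following standard argument explains why $\omega_\varphi$ is the right benchmark. Let $\omega^\circ_\varphi$ be the modulus obtained by restricting $\nu'$ to models.

**Proposition 2.1.** *Let $0<z\le n$ and $x=z/n$.*

*(i) We have $\omega_\varphi(x)\le5\,\omega_\varphi^\circ(x)+4\sqrt x\,|\int\varphi\,d\nu|$.*

*(ii) Suppose that $\mathbb P(\varphi(X_w)\ne0)\le1/2$. There is a model $\nu'$ with $K(\nu')\le x$ such that every estimator $\Xi$, even one using $\Lambda$ and the entry ages, satisfies*

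$$\max_{\bar\nu\in\{\nu,\nu'\}}\mathbb P_{\bar\nu}\Big(\Big|\Xi-\int\varphi\,d\bar\nu\Big|\ge\frac{\omega_\varphi(x)}{36}\Big)\ge\frac{e^{-z}}4 .$$

*(iii) At any model $\nu'$ with $K(\nu')\le x$, the modulus of level $x$ is at most $9\,\omega_\varphi(x)$.*

## 3. Intervals and histograms

### 3.1. Deviation bound for an interval

**Theorem 3.1.** *Consider any model and any design as in Section 2.1. For every $n\ge1$, every interval $I$ with $\inf I\in\mathcal X$, every $z>0$ and each choice of sign,*

$$\mathbb P\Big(\pm\big(\hat\nu(I)-\nu(I)\big)>2\,\omega^\pm_I(z/n)\Big)\le16\,e^{-z/16}.$$

By Proposition 2.1, at a fixed confidence level the NPMLE is therefore locally minimax, up to a constant, for every interval with $\mathbb P(X_w\in I)\le1/2$. Ignorance of the censoring law costs at most that constant.

**Remark 3.1.** Together with (5), the theorem gives a Bernstein inequality involving only $\nu(I)$ and $\inf_I\rho$. The behaviour of the bias and of the censoring outside $I$ plays no role in it. Thus no moment of $1/w(X_w)$ is needed to estimate $\nu$ locally, even under dependent censoring. The theorem remains informative when $\rho=0$, where (5) is void.

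### 3.2. Risk bound on a histogram space

Let $t_1<\dots<t_D$ belong to $\mathcal X$, and let $S_D$ be the span of the functions $\mathbf 1_{[t_j,\infty]}$.

**Theorem 3.2.** *For any model, design and sample size, there is a random variable $\xi$ with $\mathbb E\xi\le90D$ and $\mathbb Ee^{\xi/(32D)}\le20$ such that, almost surely,*

$$\Big|\int\varphi\,d(\hat\nu-\nu)\Big|\le10\,\omega_\varphi(\xi/n)\qquad\text{for all }\varphi\in S_D .$$

This is the familiar variance term $D/n$ of a projection estimator. It is measured in the information geometry of the experiment, which is why its constant is universal.

Ratios do not involve $\mu$. For instance, when $b\equiv1$, the ratio $\theta(t)/\theta(s)$ equals $\mathbb P(X\ge t\mid X\ge s)$. Let $\omega_{s,t}(x)$ be the supremum of $|\theta'(t)/\theta'(s)-\theta(t)/\theta(s)|$ over the models with $K(\nu')\le x$ and $\theta'(s)>0$.

**Corollary 3.1.** *Let $s<t$ belong to $\mathcal X$, with $\theta(s)>0$ and $\omega^-_{[s,\infty]}(z/n)\le\theta(s)/4$. With probability at least $1-96e^{-z/16}$,*

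$$\big|\hat\theta(t)/\hat\theta(s)-\theta(t)/\theta(s)\big|\le19\,\omega_{s,t}(z/n).$$

## 4. Smooth test functions and density estimation

Under heavy censoring, a smooth function can have a much smaller modulus than the indicators of its level sets. Theorem 3.1 therefore does not settle density estimation. In this section we work on a compact interval $A\subset\mathcal X$ on which $v$ is affine and at most doubles. After a change of units, this reads

$(\mathcal H)$ $\quad A=[a,a+1]$ and $v(y)=1+\beta(y-a)$ on $A$, with $0\le\beta\le1$.

Under length bias any interval $[t,2t]$ qualifies, however small $t$ is. When $v\equiv1$, any compact interval qualifies with $\beta=0$. A strictly increasing $v$ becomes affine if it is taken as the time scale.

### 4.1. Risk bounds for piecewise polynomials

Let $q=\lceil3\log_2n\rceil$ and $\Delta=2^{-q}$. The *grid* is the set of points $a+j\Delta$ in $A$. Let $\mathcal P_{r,D}$ be the set of functions $\varphi$ with the following property: $\varphi$ vanishes outside some interval $[s,t)$, which is a union of $D$ half-open intervals with grid endpoints, and on each of them $\varphi$ is a polynomial of degree at most $r$. Jumps are allowed, and $\varphi'$ denotes the derivative within the pieces. Put $\ell_\varphi=\min\{\ln n,\ \ln(\theta(s)/\theta(t))\}$, with $\ell_\varphi=\ln n$ if $\theta(t)=0$.

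**Theorem 4.1.** *Assume $(\mathcal H)$ and $n\ge2$, the model and the design being otherwise arbitrary. With probability at least $1-n^{-2}$, simultaneously for all $r,D\ge1$ and all $\varphi\in\mathcal P_{r,D}$,*

$$\Big|\int\varphi\,d(\hat\nu-\nu)\Big|\le C_r\,(D+\ell_\varphi)\,\ln(n)\ \omega_\varphi\Big(\frac{\ln n}n\Big)+\frac{20\|\varphi'\|_\infty}{n^3},$$

*where $C_r$ depends only on $r$.*

**Remark 4.1.** Let $(\varphi_\lambda)$ be the Legendre basis of a dyadic piecewise polynomial space on $A$, of degree $r$ and dimension at most $n$. Suppose that $g\in\mathbb L^2(A)$, with projection $g_m$ on this space. The minimizer $\hat g_m$ of the contrast $\|\varphi\|^2-2\int\varphi\,d\hat\nu$ has coefficients $\int\varphi_\lambda\,d\hat\nu$. On the event of the theorem,

$$\|\hat g_m-g\|^2\le\|g_m-g\|^2+C_r\ln^4(n)\sum_\lambda\omega^2_{\varphi_\lambda}\Big(\frac{\ln n}n\Big)+\frac{C_r}{n^2}.$$

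We do not claim that the logarithmic factors in Theorem 4.1 are the best possible.

### 4.2. Automatic selection of the bandwidth

Let $k$ be a Lipschitz kernel supported by $[-1,1]$, with $k'$ of bounded variation, $\int k=1$ and $\int y^jk(y)\,dy=0$ for $1\le j\le\alpha_0$. Let $\|\cdot\|_{A'}$ be the supremum norm on $A'=[a+1/4,a+3/4]$. Define

$$\hat g_h(t)=\frac1h\int k\Big(\frac{y-t}h\Big)\hat\nu(dy),\qquad \hat s^2(h)=\frac{\ln n}{nh\,(N_1(A)+\beta h^2)} .$$

Let $\mathcal M_n$ be the set of dyadic $h\le1/4$ with $\hat s(h)\le1/\ln n$. Following Lepski (1990), we select

$$\hat h=\max\big\{h\in\mathcal M_n:\ \|\hat g_h-\hat g_{h'}\|_{A'}\le\kappa\,\hat s(h')\ \text{ for all }h'\in\mathcal M_n,\ h'\le h\big\},$$

with $\hat h=1/4$ if $\mathcal M_n$ is empty.

For $L\ge2$, let $\mathcal G(\alpha,L)$ be the class of models with $\nu(A)\ge1/L$ that have on $A$ a density $g\le L$ which is $\alpha$-Hölder with constant $L$. Put $p=\inf_A\rho$.

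**Theorem 4.2.** *Assume $(\mathcal H)$, $\sup_A\rho\le Lp$, $p+\beta\ge1/L$ and $0<\alpha\le\alpha_0$. Let $\kappa\ge\kappa_0(L,k)$, and let $r_n$ be given by (2). There are positive constants $c,C,n_0$, depending only on $\alpha,L,k,\kappa$, such that for $n\ge n_0$,*

$$\sup_{\mathcal G(\alpha,L)}\mathbb P\big(\|\hat g_{\hat h}-g\|_{A'}>Cr_n\big)\le n^{-2},\qquad \inf_{\tilde g}\sup_{\mathcal G(\alpha,L)}\mathbb P\big(\|\tilde g-g\|_{A'}\ge cr_n\big)\ge\frac12 .$$

*The infimum includes the estimators that use $\Lambda$ and the entry ages.*

The design may change with $n$, and $p=0$ is allowed. The estimator uses neither $\alpha$ nor $p$.

As an example, follow a length-biased cohort for a time $\tau\le a$ after recruitment, so that $p=\beta\tau$. For fixed $\beta$, follow-up improves the rate exactly when $\tau\gg(\ln n/n)^{2/(2\alpha+3)}$. Below this threshold, the optimal rate is carried by the censored observations.

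## 5. Proofs

### 5.1. Proof of Proposition 2.1

Let $K(\nu')\le x\le1$ and $M=\int v\,d\nu'$. By Fubini's theorem, $M$ is the total mass of the pair $(\rho\nu',\theta'\gamma)$. Hence

$$K(\nu')=K(\nu'/M)+\psi(M). \tag{8}$$

By (4), $|M-1|\le4\sqrt x$. Assertion (i) follows from $\nu'-\nu=M(\nu'/M-\nu)+(M-1)\nu$.

For (ii), let $B=\{\varphi\ne0\}$. Data processing gives $K((1+\sqrt x\,\mathbf 1_B)\nu)\le\psi(1+\sqrt x)\le x$. After normalization, this measure changes $\int\varphi\,d\nu$ by at least $\sqrt x\,|\int\varphi\,d\nu|/3$. Thus $\omega_\varphi(x)\le17\,\omega^\circ_\varphi(x)$. Choose a model $\nu'$ with $K(\nu')\le x$ that changes the integral by at least $\omega_\varphi(x)/18$. The two error probabilities of any test between $\nu$ and $\nu'$ sum to at least $e^{-nK(\nu')}/2$ (Tsybakov, 2009, Chapter 2). This proves (ii).

For (iii), use $\psi((1+y)/2)\le(\sqrt y-1)^2\le\psi(y)$. If $\nu''$ is within divergence $x$ of $\nu'$, the triangle inequality for the Hellinger distance gives $K((\nu+\nu'')/2)\le4x$. Hence $|\int\varphi\,d(\nu''-\nu')|\le2\omega_\varphi(4x)+\omega_\varphi(x)\le9\omega_\varphi(x)$. □

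### 5.2. Proof of Theorem 3.1

Write $\sigma=\pm1$ for the sign and put $x=z/n$. It suffices to treat compact intervals when $\sigma=1$, and intervals open in $\mathcal X$ when $\sigma=-1$. Indeed, approximate $I$ by such intervals $I_j$, from inside and from outside respectively. Then $\omega_{I_j}^\sigma\le\omega_I^\sigma+\nu(I\triangle I_j)$, and Fatou's lemma applies.

Fix $\omega>\omega_I^\sigma(x)$ and set

$$\lambda=x/\omega,\qquad v_*=v-\sigma\lambda\mathbf 1_I .$$

We compare $\hat\nu$ with a deterministic measure that solves the population likelihood equations for the weight $v_*$.

**Lemma 5.1.** *There are $\nu_*\in\mathcal N$, with $\sigma(\nu_*-\nu)(I)\le\omega$, and measures $\gamma_*,\hat\gamma$ such that*

$$\rho_*:=v_*-\gamma_*[0,\cdot]\ge0,\qquad\rho_*\nu_*=H_1,\qquad\theta_*\gamma_*=H_0, \tag{9}$$

$$\hat\rho:=v-\hat\gamma[0,\cdot]\ge0,\qquad\hat\rho\,\hat\nu=N_1,\qquad\hat\theta\,\hat\gamma=N_0. \tag{10}$$

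*In particular $\int v\,d\hat\nu=1$.*

*Proof.* We maximize

$$\Phi(\nu')=\sigma\lambda\nu'(I)-K(\nu')=1+\int\ln\frac{d\nu'}{d\nu}\,dH_1+\int\ln\frac{\theta'}{\theta}\,dH_0-\int v_*\,d\nu'.$$

If $K(\nu')>x$, concavity of the modulus gives $\sigma\lambda(\nu'-\nu)(I)\le K(\nu')$, so $\Phi(\nu')\le\Phi(\nu)$. It is therefore enough to maximize over $\{K\le x\}$.

Regard $G'=v\nu'$ as a finite measure on the compact space $[0,\infty]$. Allow $G'$ to have mass outside $\mathcal X$, and add that mass to $K$. By (8), the total mass is bounded on $\{K\le x\}$. We check semicontinuity under weak convergence of $G'$.

- The first integral in $\Phi$ equals minus the relative entropy of $H_1$ with respect to $G'$, plus the finite constant $\int\ln(\rho/v)\,dH_1$. It is upper semicontinuous.
- Each $\theta'(y)=\int_{[y,\infty]}dG'/v$ is upper semicontinuous. Also $\int(\theta'/\theta)\,dH_0$ is bounded by the mass of $G'$, so the functions $\ln_+(\theta'/\theta)$ are uniformly integrable. By Fatou's lemma, the second integral is upper semicontinuous.
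- The map $G'\mapsto\sigma\int_I dG'/v$ is upper semicontinuous by the choice of $I$.

Thus $\{K\le x\}$ is compact and a maximizer exists. It has no mass outside $\mathcal X$, since deleting such mass increases $\Phi$. Call it $\nu_*$. It satisfies $\sigma(\nu_*-\nu)(I)\le\omega$ because $K(\nu_*)\le x$.

As $K(\nu_*)$ is finite, $\theta_*>0$ holds $H_0$-almost everywhere. Put $\gamma_*=H_0/\theta_*$. Differentiating $\Phi((1+t\chi)\nu_*)$ at $t=0$, for all bounded $\chi$, gives $H_1+\gamma_*[0,\cdot]\,\nu_*=v_*\nu_*$. Next add to $\nu_*$ an atom of mass $t$ at $y$. The first integral does not decrease, so letting $t\downarrow0$ gives $\gamma_*[0,y]\le v_*(y)$. This proves (9).

The same two variations of $\ell_n$ give (10), a form of Vardi's self-consistency equation. Adding the total masses in (10) gives the last assertion. □

The next two lemmas use only (9). By (3), they also apply to $(v_*,\nu_*,\gamma_*)=(v,\nu,\gamma)$.

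**Lemma 5.2.** *Let $(Q,m,\hat Q,\hat m)$ be either $(\rho_*,\nu_*,\hat\rho,\hat\nu)$ or $(\theta_*,\gamma_*,\hat\theta,\hat\gamma)$. Fix $c\ne0$ and $y>0$. Let $\mathcal S$ be the family of initial segments, or of terminal segments, of a fixed interval. Outside an event of probability at most $2e^{-ny}$, every $S\in\mathcal S$ on which $(\hat Q-Q)/c>1$ satisfies*

$$c\,(\hat m-m)(S)<y .$$

*Proof.* We have $Qm=H_i$ and $\hat Q\hat m=N_i$ for the appropriate $i$. Put $E=\{Q+c>0\}$, $\chi=\mathbf 1_E\,c/(Q+c)$ and

$$M(S)=\int_S\chi\,dN_i-c\,m(S\cap E).$$

Suppose that $(\hat Q-Q)/c>1$ on $S$. Since $Q,\hat Q\ge0$, we have $S\subset E$ and $\chi\hat Q\ge c$ on $S$, whatever the sign of $c$. Hence $c(\hat m-m)(S)\le M(S)$.

First let the number of observations be Poisson with mean $n$, keeping the weights $1/n$. Then

$$\exp\Big(n\int_S\chi\,dN_i-n\int_S(e^\chi-1)\,dH_i\Big)$$

is a martingale with mean one as $S$ increases. On $E\cap\{Q>0\}$ we have $e^\chi-1\le\chi/(1-\chi)=c/Q$. So the martingale dominates $e^{nM(S)}$, and Doob's inequality gives $\mathbb P(\sup_S M(S)\ge y)\le e^{-ny}$.

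This event is increasing in the set of observations if $c>0$, and decreasing if $c<0$. Since $n$ is a median of the Poisson law with mean $n$, returning to a fixed sample size costs at most a factor 2. □

Put $u=\hat\theta-\theta_*$ and $r=\hat\rho-\rho_*$. Let $J$ be an interval on which $v-v_*$ equals a constant $c_J$. Each end of $J$ cuts $\mathcal X$ into a left part and a right part. We define the values at that end by

$$u=(\hat\nu-\nu_*)(\text{right part}),\qquad r=c_J-(\hat\gamma-\gamma_*)(\text{left part}).$$

We only use ends at which both values are finite.

**Lemma 5.3.** *Fix $\varepsilon,\eta>0$ and a sign $\tau$. Each of the following holds outside an event of probability at most $4e^{-n\varepsilon\eta}$.*

*(a) If $\tau u\ge2\varepsilon$ and $\tau r\ge2\eta$ at the left end of $J$, then $\tau(\hat\nu-\nu_*)(J)<\varepsilon$.*

*(b) If $\tau u\ge2\varepsilon$ and $-\tau r\ge2\eta$ at the right end of $J$, then $-\tau(\hat\nu-\nu_*)(J)<\varepsilon$ and $\tau(\hat\gamma-\gamma_*)(J)<\eta$.*

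*Consequently, outside the same events, the hypothesis of (a) is impossible when $J$ is a terminal segment of $\mathcal X$. That of (b) is impossible when $J$ is an initial segment and $c_J=0$.*

*Proof.* For (a), apply Lemma 5.2 twice, with $y=\varepsilon\eta$. We obtain, for all initial segments $S$ of $J$,

$$\tau r>\eta\text{ on }S\ \Rightarrow\ \tau(\hat\nu-\nu_*)(S)<\varepsilon,\qquad \tau u>\varepsilon\text{ on }S\ \Rightarrow\ \tau(\hat\gamma-\gamma_*)(S)<\eta. \tag{11}$$

Let $S$ be the largest initial segment, possibly empty, on which $\tau u>\varepsilon$ and $\tau r>\eta$. Suppose that $S\ne J$.

If $J\setminus S$ has a smallest point $t$, the first implication gives $\tau u(t)>\varepsilon$. The second, applied to $S\cup\{t\}$, then gives $\tau r(t)>\eta$. If $J\setminus S$ has no smallest point, (11) shows that the right limits of $\tau u$ and $\tau r$ at its infimum exceed $\varepsilon$ and $\eta$. Both cases contradict the maximality of $S$. So $S=J$, and (11) gives the conclusion.

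For (b), use terminal segments and replace $\tau$ by $-\tau$ in the first implication of (11). Crossing $S$ from right to left adds $(\hat\nu-\nu_*)(S)$ to $u$ and $(\hat\gamma-\gamma_*)(S)$ to $r$. The same argument, treating $r(t)$ before $u(t)$, shows that $\tau u>\varepsilon$ and $-\tau r>\eta$ throughout $J$.

Finally, $u=(\hat\nu-\nu_*)(J)$ at the left end of a terminal segment. Likewise $-r=(\hat\gamma-\gamma_*)(J)$ at the right end of an initial segment with $c_J=0$. In these cases the conclusions contradict the hypotheses. □

We now take $\varepsilon=\omega/4$ and $\eta=\lambda/4$, so that $n\varepsilon\eta=z/16$. Let $I_-$ and $I_+$ be the parts of $\mathcal X$ to the left and right of $I$. Let $u_1,u_2$ be the values of $u$ at the left and right ends of $I$. At each end, $\sigma r$ is larger on the side of $I$ than on the other side, by exactly $4\eta$.

Suppose that $\sigma(\hat\nu-\nu_*)(I)=\sigma(u_1-u_2)\ge4\varepsilon$. There are two cases.

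- Suppose that $\sigma u_1\ge2\varepsilon$. By (b) on $I_-$, we have $\sigma r>-2\eta$ at the right end of $I_-$. So $\sigma r>2\eta$ at the left end of $I$. Then (a) on $I$ gives $\sigma(u_1-u_2)<\varepsilon$.
- Suppose that $-\sigma u_2\ge2\varepsilon$. By (a) on $I_+$ with $\tau=-\sigma$, we have $\sigma r>-2\eta$ at the left end of $I_+$. So $\sigma r>2\eta$ at the right end of $I$. Then (b) on $I$ with $\tau=-\sigma$ gives $\sigma(u_1-u_2)<\varepsilon$.

Both cases are contradictory, and Lemma 5.3 was used four times. Hence, with probability at least $1-16e^{-z/16}$, we have $\sigma(\hat\nu-\nu_*)(I)<\omega$, and so $\sigma(\hat\nu-\nu)(I)<2\omega$. Let $\omega$ decrease to $\omega_I^\sigma(x)$. □

### 5.3. Proofs of Theorem 3.2 and Corollary 3.1

Say that $I$ is *$x$-accurate* if $-2\omega^-_I(x)\le(\hat\nu-\nu)(I)\le2\omega_I^+(x)$. From now on, $U=\hat\theta-\theta$.

**Lemma 5.4.** *If $[s,\infty]$, $[t,\infty]$ and $[s,t)$ are $x$-accurate, there is $\nu'$ with $K(\nu')\le x$ and $\theta'-\theta=U/10$ at both $s$ and $t$.*

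*Proof.* We use contractions in the manner of Beurling and Deny (1959). Let $\Gamma$ be nondecreasing and 1-Lipschitz, with $\Gamma(0)=0$. The function $\Gamma(\theta'-\theta)$ is the tail of a signed measure whose value on any interval lies between 0 and that of $\nu'-\nu$. By differentiation of measures, it equals $\chi\,(\nu'-\nu)$ with $0\le\chi\le1$. Since $\psi$ is monotone on each side of 1, replacing $\theta'$ by $\theta+\Gamma(\theta'-\theta)$ gives an element of $\mathcal N$ and does not increase $K$.

Let $B\subset\mathbb R^2$ be the set of values of $\theta'-\theta$ at $(s,t)$, for $K(\nu')\le x$. It is convex and contains 0. Both $B$ and $2B=B+B$ are stable under the coordinatewise action of $\Gamma$, in particular under clipping to an interval containing 0.

Put $(y_1,y_2)=\frac25(U(s),U(t))$ and $d=y_1-y_2$. By accuracy, $B$ contains a point $P_1$ with first coordinate $y_1$, a point $P_2$ with second coordinate $y_2$, and a point $P_3=(y+d,y)$. It suffices to show that $(y_1,y_2)\in4B$. Up to exchanging coordinates and changing signs, there are two cases.

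Suppose that $y_1\ge0\ge y_2$. After a contraction, we may assume $-d\le y\le0$. If $y\le y_2$, add to $P_3$ the point $P_1$ clipped to $[0,y_2-y]$. Otherwise add the point $P_2$ clipped to $[y_2-y,0]$. In both cases the sum has first coordinate at least $y_1$ and second coordinate at most $y_2$. Clipping it to $[y_2,y_1]$ shows that $(y_1,y_2)\in2B$.

Suppose that $y_1\ge y_2>0$. The first case, applied with a multiple of $P_1$, the origin and $P_3$, gives $(d,0)\in2B$. Clip $P_1$ and $P_2$ to $[0,y_2]$, add them and clip again. This gives $(y_2,y_2)\in2B$, and so $(y_1,y_2)\in4B$. □

These measures can be glued. Let $J_j=[t_j,t_{j+1})$ for $j<D$ and $J_D=[t_D,\infty]$. Suppose that $K(\nu_j')\le x_j$ and that $\theta_j'-\theta=U/10$ at $t_j$ and, if $j<D$, at $t_{j+1}$. Define $\nu^\sharp=\nu'_j$ on $J_j$, and $\nu^\sharp=\nu_1'$ to the left of $t_1$. Then $\theta^\sharp=\theta_j'$ on $J_j$, and $\theta^\sharp=\theta'_1$ to the left of $t_1$. Since $K$ is a sum of nonnegative contributions of the cells,

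$$K(\nu^\sharp)\le\sum_jx_j,\qquad \theta^\sharp-\theta=U/10\ \text{ at }t_1,\dots,t_D. \tag{12}$$

Let $\zeta_j$ be the smallest $z\ge1$ for which the intervals attached to $J_j$, at most three in number, are $z/n$-accurate. By Theorem 3.1, $\mathbb P(\zeta_j>z)\le96e^{-z/16}$. Therefore

$$\mathbb E\zeta_j\le16(1+\ln96)<90,\qquad\mathbb Ee^{\zeta_j/32}\le2\sqrt{96}<20 .$$

Take $\xi=\sum_j\zeta_j$. Jensen's inequality gives its exponential moment. By (12), $K(\nu^\sharp)\le\xi/n$ and $\int\varphi\,d(\hat\nu-\nu)=10\int\varphi\,d(\nu^\sharp-\nu)$ on $S_D$. This proves Theorem 3.2.

For the corollary, the hypothesis of Lemma 5.4 holds with the stated probability, and it implies $\hat\theta(s)\ge\theta(s)/2$. For the measure $\nu'$ of the lemma, direct computation gives

$$\frac{\hat\theta(t)}{\hat\theta(s)}-\frac{\theta(t)}{\theta(s)}=\Big(1+\frac{9\theta(s)}{\hat\theta(s)}\Big)\Big(\frac{\theta'(t)}{\theta'(s)}-\frac{\theta(t)}{\theta(s)}\Big).$$

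By (8), $\nu'$ may be normalized to a model. □

### 5.4. Proof of Theorem 4.1

Put $x=300\ln(n)/n$ and $R(y)=(\gamma-\hat\gamma)[0,y)$. Note that $\theta,\hat\theta\le1/v\le1$ on $A$, and $|R|\le v$. Let $\Omega_n$ be the event on which, for all grid points $s<t$ and $y$:

1. the intervals $[s,t)$ and $[y,\infty]$ are $x$-accurate;
2. $|(N-H)[s,t)|\le\sqrt{2xH[s,t)}+x$, and the same holds for $N_1,H_1$;
3. $|U(y)R(y)|\le8x$.

The first two properties are controlled by Theorem 3.1 and Bernstein's inequality. For the third, apply the last assertion of Lemma 5.3, with the true $(v,\nu,\gamma)$, to $[0,y)$ and $[y,\infty]$. It gives

$$\mathbb P\big(|U(y)|\ge2x/\eta,\ |R(y)|\ge2\eta\big)\le16e^{-nx}.$$

If $|U(y)R(y)|>8x$, this event occurs for some $\eta=2^{-j}v(y)$ with $1\le j\le\log_2n$. There are at most $2n^3+1$ grid points, so a union bound yields $\mathbb P(\Omega_n)\ge1-n^{-2}$. The rest of the proof is deterministic.

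The next lemma shows that the NPMLE obeys (7), although it does not use the entry ages.

**Lemma 5.5.** *On $\Omega_n$, for all $s<t$ in $A$ and a universal constant $C$,*

$$\Big|\int_s^tU\,dv\Big|\le C\Big(\sqrt{x\,\theta(s)(v(t)-v(s))}+x\Big).$$

*Proof.* As $\Delta\le x$, we may assume that $s,t$ are grid points and that $V=v(t)-v(s)>0$. Put $B=\sqrt{x\theta(s)V}+x$. Call a grid point $y\in[s,t]$ *low* if $\rho^-(y)\le V$ and $|R(y)|\le xV/B$.

At any other grid point, $|U(y)|\le CB/V$, either by (6) and accuracy or by property 3. Let $s'$ and $t'$ be the first and last low points. Since $U$ has variation at most 2 on $A$, a Riemann sum bounds the integral outside $[s',t']$ by $CB$. If there is no low point, this ends the proof.

On $[s',t')$, integration by parts in (10) and (3) gives

$$\int_{s'}^{t'}U\,dv=(N-H)[s',t')+\Big[UR+\theta R+\rho^-U\Big]_{s'}^{t'} .$$

A subject with $Y\in[s',t')$ is at risk at $s'$ or enters during $(s',t')$. Hence $H[s',t')\le2\theta(s)V$, and the first term is at most $CB$ in absolute value. At a low point, $|UR|\le8x$ and $\theta|R|\le B$. Also $\rho^-|U|\le CB$ there, by (6) and accuracy. □

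Fix $\varphi\in\mathcal P_{r,D}$ and write $\omega=\omega_\varphi(x)$. Call a half-open grid interval $J$ *simple* if $\varphi$ is a monotone polynomial on $J$ and, with $\bar\theta=\sup_J\theta$, either $\theta\ge\bar\theta/2$ on $J$ or $\bar\theta\le x/2$. For an interval $S\subset J$ and $l>0$, put

$$o(S)=\sup_{I\subset S}\omega_I(x),\qquad e(l)=\sqrt{\frac{x\bar\theta}{\beta l}}+\frac x{\beta l},$$

with $e(l)=\infty$ if $\beta=0$. The quantity $o(S)$ controls the oscillation of $U$ on $S$, and $e(l)$ controls its averages at scale $l$. The next lemma shows that these cannot all be large at two separate places.

**Lemma 5.6.** *Let $J$ be simple. Let $S_1<S_2$ be subintervals of $J$ whose convex hull $S$ has length at most $4l$. Let $d$ be the variation of $\varphi$ across the gap between them. Then*

$$d\,\min\{o(S_1),o(S_2),e(l)\}\le58\,\omega .$$

*Proof.* We move mass from $S_1$ to $S_2$ at a cost of order $x$. Take $e>0$ smaller than the minimum, and put $\rho_0=8x(\bar\theta+e)/e^2$. The inequality $e\le e(l)$ implies $\beta l\le\rho_0/2$. So $v$ increases by at most $2\rho_0$ on $S$.

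Choose $\nu'$ with $K(\nu')\le x$ and $|(\nu'-\nu)(I)|\ge e$ for some $I\subset S_1$. There is a measure $m$ on $S_1$, of mass $e$, dominated by the positive or the negative part of $\nu'-\nu$. Put $\nu^0=\nu'$ in the first case and $\nu^0=\nu$ in the second.

Since $\psi(1+y)\le\psi(1-y)$ on $[0,1]$, we have $K_1(\nu+m)\le x$ in both cases. For $E=S_1\cap\{\rho>\rho_0\}$, Jensen's inequality then gives

$$x\ge\frac{\rho_0\,m(E)^2}{2(\bar\theta+e)},$$

so $m(E)\le e/2$. We can thus choose $m_1\le m$ of mass $e/2$, carried by $\{\rho\le\rho_0\}$. It satisfies $\nu^0-m_1\ge0$ and $K_1(\nu^0-m_1)\le x$. In the same way, there is a measure $m_2$ on $S_2$, of mass $e/2$, with $K_1(\nu+m_2)\le x$.

The tail $\pi$ of $m_2-m_1$ takes values in $[0,e/2]$. It vanishes outside $S$, and it is positive only to the right of some point of $S_1$ where $\rho\le\rho_0$. By (3), $\gamma\{\pi>0\}\le3\rho_0$. Therefore

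$$K_0(\theta+\pi)\le\int\frac{\pi^2}{\theta+\pi}\,d\gamma\le24x .$$

Indeed, if $\theta\ge\bar\theta/2$ on $J$, or if $e\ge\bar\theta$, the integrand is at most $e^2/(\bar\theta+e)$. In the remaining case it is at most $\bar\theta\le x/2$, and $\gamma(A)\le2$.

By convexity of $K_1$ and $K_0$, the measure $\nu^1=\frac12(\nu^0-m_1)+\frac12(\nu+m_2)$ satisfies $K(\nu^1)\le14x$. Since $m_2-m_1=2(\nu^1-\nu)-(\nu^0-\nu)$ and $\varphi$ is monotone on $J$,

$$\frac{de}2\le\Big|\int\varphi\,d(m_2-m_1)\Big|\le29\,\omega .\qquad\square$$

*Construction of a partition.* In the supporting interval $[s,t)$ of $\varphi$, mark the isolated zeros of $\varphi'$. Also mark the points where $\theta$ crosses the levels $2^{-j}\theta(s)$, stopping at the first level below $x/2$. Isolate the elementary grid cells that contain a mark. The rest of $[s,t)$ is a union of at most $C_r(D+\ell_\varphi)$ simple intervals.

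Fix one of them, $J$, and let $P$ be the polynomial equal to $\varphi$ on $J$. For a dyadic subinterval $Q$ of $A$ meeting $J$, put $d_Q=|Q|\sup_Q|P'|$. Call $Q$ *good* if

$$d_Q\,\min\{o(Q\cap J),\,e(|Q|)\}\le M_r\,\omega,$$

and *bad* otherwise.

Suppose that $Q_1,Q_2$ have length $l$, meet $J$, and are separated by a gap of length $l$ or $2l$. By equivalence of norms on polynomials, $d_{Q_1}$ and $d_{Q_2}$ are at most $C_r$ times the variation of $P$ on the gap. If $M_r$ is large enough, Lemma 5.6 shows that $Q_1$ and $Q_2$ cannot both be bad.

Start from $A$, and bisect every bad interval that is not an elementary cell, keeping the halves that meet $J$. By induction, each generation contains at most two bad intervals, and they are adjacent: their halves form at most four consecutive intervals, to which the preceding paragraph applies. So at most $4(q+1)$ intervals are examined.

Intersect the final intervals with $J$, and do this for every $J$. We obtain a partition of $[s,t)$ into

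$$D'\le C_r(D+\ell_\varphi)\ln n$$

grid intervals. Each is an elementary cell or has the form $Q\cap J$ with $Q$ good.

*Conclusion.* Apply Lemma 5.4 and (12) to the endpoints of this partition. We get $\nu^\sharp$ with $K(\nu^\sharp)\le(D'+1)x$, so

$$\Big|\int\varphi\,d(\nu^\sharp-\nu)\Big|\le(D'+1)\,\omega .$$

The function $W=U-10(\theta^\sharp-\theta)$ vanishes at all endpoints of the partition. Hence

$$\int\varphi\,d(\hat\nu-\nu)-10\int\varphi\,d(\nu^\sharp-\nu)=\sum_S\int_SW(y)\varphi'(y)\,dy, \tag{13}$$

where $S$ runs over the cells. On each cell, $(\nu^\sharp,\theta^\sharp)$ agrees with a pair $(\nu',\theta')$ such that $K(\nu')\le x$. For a good cell $S=Q\cap J$, this gives two bounds.

- At the grid points of $S$, $|W|\le12\,o(S)$. So the integral in (13) is at most $12\,d_Q\,o(S)+\Delta\|\varphi'\|_\infty\mathrm{Var}_S(W)$ in absolute value.
- If $\beta>0$, Lemma 5.5 and (7) bound the integral of $W$ over any subinterval of $S$ by $C|Q|e(|Q|)$. Integrating by parts, the integral in (13) is at most $C_r\,d_Q\,e(|Q|)$ in absolute value.

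Thus a good cell contributes at most $C_r\omega+\Delta\|\varphi'\|_\infty\mathrm{Var}_S(W)$. An elementary cell contributes at most the second of these terms. Finally, $W=\hat\theta+9\theta-10\theta^\sharp$ has variation at most 20 on $[s,t]$. Summing over the cells proves the theorem. □

### 5.5. Proof of Theorem 4.2

*Upper bound.* We work on $\Omega_n$ and put $s^2(h)=\ln n/\{nh(p+\beta h^2)\}$. Let $\varphi=h^{-1}k((\cdot-t)/h)$, with $t\in A'$, $h\le1/4$ and $s(h)\le1$. Since $p\le1$, the last condition implies $h\ge\ln n/(2n)$.

We have $\int\varphi\,d(\hat\nu-\nu)=\int U\varphi'$ and $\int\varphi'=0$. Accuracy and (5) bound the oscillation of $U$ over the grid points of the support of $\varphi$. This gives

$$\Big|\int U\varphi'\Big|\le C\Big(\sqrt{\frac x{ph}}+\frac x{ph}+\frac\Delta{h^2}\Big).$$

Lemma 5.5 and an integration by parts give

$$\Big|\int U\varphi'\Big|\le C\Big(\sqrt{\frac x{\beta h^3}}+\frac x{\beta h^3}\Big).$$

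Use the first bound if $p\ge\beta h^2$ and the second otherwise. Adding the usual bias of a kernel estimator, we obtain

$$\|\hat g_h-g\|_{A'}\le C\big(h^\alpha+s(h)\big)\qquad\text{whenever }s(h)\le1, \tag{14}$$

where $C$ depends only on $L$ and $k$.

Next, $p/L\le H_1(A)\le Lp$. Property 2 of $\Omega_n$ therefore gives $N_1(A)\le C(p+x)$ and $p\le C(N_1(A)+x)$. For large $n$, it follows that $s(h)$ and $\hat s(h)$ are within a constant factor of each other as soon as one of them is at most $1/\ln n$.

Let $h_n$ solve $h^\alpha=s(h)$, so that $h_n^\alpha\asymp r_n$. Let $h_*$ be the dyadic number in $(h_n/2,h_n]$. As $p+\beta\ge1/L$, the rate $r_n$ decreases polynomially, and $h_*\in\mathcal M_n$ for large $n$.

For $h\le h_*$ in $\mathcal M_n$, (14) gives $\|\hat g_h-g\|_{A'}\le C\hat s(h)$. Hence $\hat h\ge h_*$ if $\kappa\ge2C$. The definition of $\hat h$ then yields

$$\|\hat g_{\hat h}-g\|_{A'}\le(\kappa+C)\,\hat s(h_*)\le C'r_n .$$

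*Lower bound.* Let $\nu_0$ be the model carried by $A$ with constant density $(1+\beta/2)^{-1}$. Its tail is at least $1/6$ on $A'$. Fix a smooth $\chi\not\equiv0$, supported by $[-1,1]$, with $\int\chi=\int y\chi(y)\,dy=0$.

Put $h=h_n$, and choose $M\asymp1/h$ disjoint intervals $[y_j-h,y_j+h]$ in $A'$. Define $\nu_j$ by adding $\varepsilon h^\alpha\chi((\cdot-y_j)/h)$ to the density of $\nu_0$. Since $v$ is affine on $A$, each $\nu_j$ is a model. It belongs to $\mathcal G(\alpha,L)$ if $\varepsilon$ is small.

The tails of $\nu_j$ and $\nu_0$ differ only on the $j$th interval, and by at most $C\varepsilon h^{\alpha+1}$. By (3), that interval has $\gamma$-mass at most $C(p+\beta h)$. Bounding the Kullback divergence by the chi-square divergence, we get

$$\mathcal K(\mathbb P_j^{\otimes n},\mathbb P_0^{\otimes n})\le C\varepsilon^2n\big(ph^{2\alpha+1}+h^{2\alpha+2}(p+\beta h)\big)\le C\varepsilon^2\ln n .$$

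This divergence is unchanged if the entry ages are observed. Since $\ln M\ge c\ln n$, it is at most $(\ln M)/4$ for small $\varepsilon$. For $M\ge16$, Fano's inequality shows that any rule for identifying $j$ errs with average probability at least $1/2$. The densities of the $\nu_j$ are at mutual distance $\varepsilon h^\alpha\|\chi\|_\infty\asymp r_n$, which gives the lower bound. □
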